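\documentclass{article}
\usepackage{fullpage}
\usepackage{hyperref}
\usepackage{mathtools,amsfonts,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}

\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Merge}{\mathsf{Merge}}
\newcommand{\PRG}{\mathsf{PRG}}
\newcommand{\Ftwo}{\mathbb{F}_2}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{What Do Outliers Cost a Shared Classifier?\\
\large A Quadratic Law for Robust Collaborative Learning}
\author{Claude}
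\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the task of learning \emph{one} classifier for $n$ users with arbitrary data distributions and a common target function, when up to $k=\lfloor\eta n\rfloor$ users are adversarial. In the worst case, $k$ truthful users must be given up. We determine the cost of serving the rest. For a learner that may give up $2k$ truthful users and makes $Q$ calls to a consistency oracle, the optimal sample complexity overhead is $\tilde\Theta(1+k^2/\ln^2Q)$. With polynomially many calls it is $\tilde\Theta(k^2)$, and this is attained while giving up only $k$ users. Under the standard Learning Parity with Noise assumption, the exponent $2$ is optimal for all polynomial-time learners, even on classes whose consistency problem is easy. Thus, when a small constant fraction of the users are outliers, efficient learning of a shared classifier can require nearly $n$ times as many samples as learning separately for every user.
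\end{abstract}

\section{Introduction}
Suppose that a consortium of hospitals plans to release a diagnostic model. The hospitals see very different patients, and each wants the model to be accurate on its own population. Only one model will be certified and published, and it will not be told which hospital a patient comes from. A few hospitals have been compromised and may report anything. The consortium already owns an efficient training procedure, but that procedure only works on correctly labeled data. How much data does the consortium need?

The standard yardstick is the \emph{overhead}: the number of samples used, divided by the number needed to learn on a single distribution. Learning separately for $n$ users has overhead $\Theta(n)$. When everyone is truthful, Blum, Haghtalab, Procaccia and Qiao~\cite{BHPQ} obtained polylogarithmic overhead both in the \emph{personalized} setting, where each user receives its own classifier, and in the \emph{centralized} setting, where one classifier is shared.

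Qiao~\cite{Qiao} allowed an $\eta$ fraction of the users to be adversarial, and achieved overhead $O(\eta n+\ln n)$ in the personalized setting. That work also raised two obstacles. First, no shared classifier can be guaranteed to satisfy every truthful user. Second, its algorithm takes exponential time, and it conjectured that efficient learners must incur a nearly linear overhead.

The first obstacle only shows that each adversary can cancel one truthful user. It leaves open whether a shared classifier can serve everyone else, and at what price in samples and time. We answer this question. Unbounded computation makes the overhead polylogarithmic. For efficient learners, it is \emph{quadratic} in the number of adversaries.

\subsection{Model and Preliminaries}
We work in the model of~\cite{Qiao}. A class $\F$ of binary functions on $\X$ has VC-dimension at most $d$ and contains the target $f^*$. There are $n\ge2$ user oracles. A \emph{truthful} user $i$ answers each request with $(x,f^*(x))$ for a fresh $x\sim\D_i$. At most $k=\lfloor\eta n\rfloor\ge1$ users are \emph{adversarial}. Their identities are fixed in advance, and their answers may depend on the whole execution so far. We write $\err_i(f)=\Pr_{x\sim\D_i}[f(x)\ne f^*(x)]$ and make the usual measurability assumptions.

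The \emph{consistency oracle} $\O_\F$ takes a set of labeled examples. It returns some $f\in\F$ that fits all of them, or $\bot$ if there is none. A \emph{black-box} learner knows $\X$ and the numerical parameters, and accesses $\F$ only through $\O_\F$. It must work for every class and every valid oracle.

\begin{definition}[Centralized learning]
A truthful user $i$ is a \emph{victim} of $f$ if $\err_i(f)>\eps$. An $(\eps,\delta,\eta,K)$-learner outputs a single function $f:\X\to\{0,1\}$, not necessarily in $\F$, that has at most $K$ victims with probability at least $1-\delta$.
\end{definition}

\begin{definition}[Overhead]
The overhead of a learner is its worst-case expected number of samples at $\eps=\delta=0.1$, divided by the single-user PAC sample complexity $\Theta(d)$. We let $o(n,d,\eta;K,Q)$ be the optimal overhead of a black-box $(0.1,0.1,\eta,K)$-learner that makes at most $Q$ calls to $\O_\F$.
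\end{definition}

\subsection{Our Results}
Our main theorem determines the tradeoff between samples and computation. The notation $\tilde\Theta$ hides powers of $\ln n$.

\begin{theorem}\label{thm:main}
Fix a constant $C\ge 2$. Let $n$ be large, with $n=O(d)$, $d\le\poly(n)$ and $k\le K\le\min\{Ck,n/22\}$.
\begin{enumerate}
\item If $n^3\le Q\le\poly(n)$, then $o(n,d,\eta;K,Q)=\tilde\Theta(k^2)$.
\item If $K\ge2k$ and $n^3\le Q\le2^{\sqrt d/c}$, where $c$ depends only on $C$, then
\[
o(n,d,\eta;K,Q)=\tilde\Theta\left(1+\frac{k^2}{\ln^2Q}\right).
\]
\end{enumerate}
\end{theorem}

\paragraph{A shared classifier can be learned efficiently.}
The algorithm in Section~\ref{sec:upper} has at most $k$ victims, which is optimal. It runs in polynomial time whenever $\O_\F$ does. This includes halfspaces and parities, for which learning with adversarial label noise is believed to be hard. A second mode of the algorithm allows $2k$ victims and trades time for samples. It reaches polylogarithmic overhead with $2^{O(k)}\poly(n)$ oracle calls.

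\paragraph{Efficient sharing can cost more than not collaborating.}
In Section~\ref{sec:lower} we prove the matching lower bound, which is unconditional for black-box learners. We then remove the black-box restriction under the Learning Parity with Noise (LPN) assumption. For every $\zeta>0$, there are classes with a polynomial-time consistency algorithm on which every polynomial-time learner has overhead $\Omega(k^2/n^\zeta)$. The learner is given a description of the class and may output any circuit.

For a small constant $\eta$, these classes behave as follows.
\begin{center}
\begin{tabular}{llll}
\hline
Outliers & Output & Time & Overhead\\
\hline
no & one classifier & polynomial & polylogarithmic~\cite{BHPQ}\\
yes & one classifier per user & polynomial & $O(n)$ (learn separately)\\
yes & one classifier & exponential & polylogarithmic (Theorem~\ref{thm:upper})\\
yes & one classifier & polynomial & $\Omega(n^{2-\zeta})$, $\tilde O(n^2)$ (Theorems~\ref{thm:lpn} and~\ref{thm:upper})\\
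\hline
\end{tabular}
\end{center}

Conjecture~5.1 of~\cite{Qiao} states that when $\eta=\Omega(n^\alpha)$ with $\alpha>-1$, polynomially many oracle calls cannot give overhead $O(n^\beta)$ for any $\beta<1$. It was posed for personalized learners, to which our lower bounds do not apply. Theorem~\ref{thm:main} settles its centralized counterpart. At $\eta=\Theta(n^\alpha)$ the overhead is $\tilde\Theta(n^{2+2\alpha})$, so the statement holds exactly when $\alpha\ge-1/2$. Above this threshold the overhead is superlinear.

\paragraph{Why quadratic?}
An efficient black-box learner can only count on fitting about a $1/k$ fraction of the users at once, since much larger groups almost always contain an adversary. About $k$ such groups cover every user. But a shared classifier must also know whom to believe when the groups disagree at a point. We show that this is possible once every \emph{pair} of users lies in a common group, which takes about $k^2$ groups. The lower bound shows that each of these groups can conceal nearly $d$ independent bits that the learner must pay for.

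\section{Related Work}\label{sec:related}
Without adversaries, the centralized overhead of~\cite{BHPQ} was improved to $O(\ln n)$ by Chen, Zhang and Zhou~\cite{CZZ} and by Nguyen and Zakynthinou~\cite{NZ}. With adversaries, Proposition~2.1 of~\cite{Qiao} rules out $K=0$. The same argument, applied to blocks of users, gives the benchmark for the number of victims.

\begin{proposition}\label{prop:victims}
If $n\ge2k$, $\eps<1$, $\delta<1/2$ and $\F$ shatters two points, then every $(\eps,\delta,\eta,K)$-learner for $\F$ has $K\ge k$.
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:victims}]
Let $x_0,x_1$ be shattered. Let $k$ users always report $(x_1,0)$, let $k$ others always report $(x_1,1)$, and let the rest report $(x_0,0)$. For some $y$, the output satisfies $f(x_1)\ne y$ with probability at least $1/2$. Choose a target with $f^*(x_0)=0$ and $f^*(x_1)=y$. Only $k$ users lie, and the $k$ users who report $(x_1,y)$ are victims whenever $f(x_1)\ne y$.
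\end{proof}

Several neighboring models have been studied. Konstantinov et al.~\cite{KFAL} learn one classifier from untrusted sources when all clean sources have the same distribution. Christiano~\cite{Chr} gives personalized online predictions in the presence of dishonest users. Deng and Qiao~\cite{DQ} study personalized learning with several labeling functions. They use pairwise conflict graphs for classes in which every inconsistency is witnessed by two examples, a property that we do not need. Their NP-hardness results, like the clique argument in~\cite{Qiao}, apply to particular kinds of algorithms.

Cryptographic tradeoffs between time and samples go back to Decatur, Goldreich and Ron~\cite{DGR}. Blanc et al.~\cite{BKST} recently based such tradeoffs on NP-hardness. In these constructions, finding a consistent hypothesis is already hard. Closer in spirit is the gap for agnostic learning of halfspaces over sparse vectors~\cite{DLS}. Our hard classes have an easy consistency problem, and our upper bound shows that their gap is essentially the largest that any such class can have.

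Our algorithm borrows several ideas. The outer loop adapts the multiplicative weights schemes of~\cite{CZZ,NZ}, and the validation step comes from~\cite{BHPQ,Qiao}. Set systems that cover every pair while avoiding $k$ other elements are known as key distribution patterns~\cite{MP,DFFT}. Training on subsets of users is a known defense against poisoning~\cite{XQ}, and our rule for combining classifiers resembles one-versus-one multiclass prediction~\cite{HT}. The way we expel users follows the local-ratio method~\cite{BE} and filtering in robust statistics~\cite{DKK}.

\section{An Iterative Merging Algorithm}\label{sec:upper}
In this section we prove the upper bounds, for all $n$, $d\ge1$ and $\eps,\delta\in(0,1)$. Throughout, $\ell=\ln\frac{2nd}{\eps\delta}$.

\subsection{Algorithm}
The algorithm has an \emph{exact mode} and a \emph{tradeoff mode}. For a sufficiently large absolute constant $c$, both use
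\[
p=\frac{\lambda}{2k},\qquad
L=\left\lceil\frac{32e^\lambda\ell}{p^2}\right\rceil,\qquad
R=13\lceil\log_2n\rceil,\qquad
D=c(d+\lambda)\ell,\qquad
M=\frac{48tD}{\eps},
\]
and a per-round budget $\bar m=2(M+n+k\Lambda)$. The remaining parameters are as follows.
\begin{center}
\begin{tabular}{lcccc}
\hline
 & $\lambda$ & $\gamma$ & $t$ & $\Lambda$\\
\hline
exact mode & $1$ & $0$ & $L$ & $12pLD/\eps$\\
tradeoff mode & any value in $[1,k]$ & $1/5$ & $\lceil40p^{-2}\ln n\rceil+1$ & $RM/(4k)$\\
\hline
\end{tabular}
\end{center}

Algorithm~\ref{alg:main} first draws a \emph{pool} of $L$ random groups of users. It maintains a set $G$ of users who have not been expelled. Each user has a weight $w_i$, which determines how many samples it supplies, and a blame $\beta_i\in[0,1]$. In each round, subroutine $\Merge$ combines the classifiers of a few groups into one. Users who reject the result have their weights doubled.

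A \emph{pair} is an element $(i,j)\in[n]^2$, possibly with $i=j$. A group \emph{covers} the pair if it contains both $i$ and $j$. For a set $P$ of pairs, $\deg_P(i)$ counts the occurrences of $i$ as a coordinate, so the degrees sum to $2|P|$.

\begin{algorithm}[H]
\caption{Centralized Robust Collaborative Learning}\label{alg:main}
Draw $L$ independent groups, each containing every user independently with probability $p$\;
$G\gets[n]$; $w_i\gets1$ and $\beta_i\gets0$ for all $i$\;
\For{$r=1,\ldots,R$}{
  $Z_r\gets n(9/8)^{r-1}$; $m_i\gets\lceil Mw_i/Z_r\rceil$ for $i\in G$\;
  \lIf{$\sum_{i\in G}m_i>\bar m$}{abort and return the zero function}
  Draw a set $S_i$ of $m_i$ fresh samples from each $i\in G$\;
  $f_r\gets\Merge((S_i)_{i\in G})$, which also updates $G$ and the blames\;
  \For{$i\in G$}{
    Draw $\lceil c\ell/\eps\rceil$ fresh samples from $i$; say that $i$ \emph{rejects} if $f_r$ errs on more than an $\eps/4$ fraction\;
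    \If{$i$ rejects}{
      \leIf{$m_i\ge\Lambda$}{expel $i$ from $G$}{$w_i\gets2w_i$}
    }
  }
}
\Return the majority vote of $f_1,\ldots,f_R$\;
\end{algorithm}

\begin{algorithm}[H]
\caption{$\Merge((S_i)_{i\in G})$}\label{alg:merge}
For each group $\Gamma$ in the pool, $h_\Gamma\gets\O_\F(\bigcup_{i\in\Gamma\cap G}S_i)$; call $\Gamma$ \emph{usable} if $h_\Gamma\ne\bot$\;
$P\gets G\times G$; $\C\gets\emptyset$\;
\While{$P\ne\emptyset$}{
  \eIf{some usable group covers more than $\gamma p^2|P|/4$ pairs in $P$}{
    Add it to $\C$ and delete from $P$ the pairs that it covers\;
  }{
    Raise each $\beta_i$, $i\in G$, at rate $\deg_P(i)$ until one of them reaches $1$\;
    Expel from $G$ all users with blame $1$ and delete their pairs from $P$\;
  }
}
\Return $f=\bigvee_{i\in G}\ \bigwedge_{\Gamma\in\C:\,i\in\Gamma}h_\Gamma$\;
\end{algorithm}

The weights are normalized by the fixed quantity $Z_r$ rather than by their sum. Adversaries therefore cannot reduce the sample sizes of truthful users by inflating their own weights. The threshold $\Lambda$ limits the number of samples that they can waste.

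\subsection{Analysis of Subroutines}
Call a group or a pair \emph{clean} if all its members are truthful. Clean groups are always usable, because $f^*$ fits their data.

\begin{lemma}\label{lem:pool}
With probability at least $1-\delta/3$, the pool has two properties: (1) it contains a clean group, and every clean pair is covered by at least a $p^2/4$ fraction of the clean groups; (2) every user lies in at most $2pL$ groups.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:pool}]
Since $p\le1/2$, a group is clean with probability $q\ge(1-p)^k\ge e^{-\lambda}$. The number of clean groups has mean $qL$. The number of clean groups covering a given clean pair has mean at least $p^2qL$. The number of groups containing a given user has mean $pL$. These are at most $3n^2$ binomial variables, each with mean at least $32\ell$. By the Chernoff bound, the first is at most $2qL$, those of the second kind are at least $p^2qL/2$, and those of the third kind are at most $2pL$, except with total probability $3n^2e^{-4\ell}$. There is no clean group with probability at most $e^{-32\ell}$. These probabilities sum to less than $\delta/3$.
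\end{proof}

From now on we fix a pool with these properties. The next lemma holds for all samples and all behaviors of the adversaries.

\begin{lemma}\label{lem:merge}
Subroutine $\Merge$ has the following properties.
\begin{enumerate}
\item Each call terminates with $|\C|\le t$.
\item Suppose user $i$ survives a call, and $h_\Gamma(x)=y$ for every $\Gamma\in\C$ containing $i$. Then $f(x)=y$.
\item All calls together expel at most $\frac{1+\gamma}{1-\gamma}k$ truthful users.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:merge}]
Each iteration shrinks $P$, and no group is added twice. This proves the first part in the exact mode. In the tradeoff mode, $|P|\le n^2e^{-jp^2/20}$ after $j$ additions. Another addition is thus possible only if $j\le40p^{-2}\ln n$.

For the second part, if $y=1$ then the conjunction indexed by $i$ equals $1$. Suppose $y=0$, and let $j$ be any survivor. The pair $(i,j)$ left $P$ because some $\Gamma\in\C$ covers it. That group has $h_\Gamma(x)=0$, so the conjunction indexed by $j$ equals $0$. Hence $f(x)=0$.

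For the third part, consider an iteration that raises blame, and let $P_0$ be the set of clean pairs in $P$. By Lemma~\ref{lem:pool} and averaging, some clean group covers at least $p^2|P_0|/4$ of them. This group is usable, so $|P_0|\le\gamma|P|$. The degrees of the adversaries therefore sum to at least $(1-\gamma)|P|$, and those of the truthful users sum to at most $(1+\gamma)|P|$. The adversaries receive at most $k$ units of blame during the whole execution. The truthful users thus receive at most $\frac{1+\gamma}{1-\gamma}k$ units, and each expulsion takes one unit.
\end{proof}

We next need the $\eps$-net theorem for samples that are not identically distributed. The classical double sampling proof~\cite{BEHW} applies.

\begin{claim}\label{claim:net}
Let $X_1,\ldots,X_m$ be independent. Let $\mathcal R$ be a family of sets that induces at most $\Phi$ subsets on any $2m$ points. With probability at least $1-\delta'$, every $T\in\mathcal R$ that contains none of the $X_j$ satisfies
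\[
\sum_{j=1}^m\Pr[X'_j\in T]\le\mu:=8+2\log_2(2\Phi/\delta'),
\]
where $(X'_j)$ is an independent copy of $(X_j)$.
\end{claim}
\begin{proof}[Proof of Claim~\ref{claim:net}]
If some $T$ violates the conclusion, then by Chebyshev's inequality it contains at least $\mu/2$ of the $X'_j$ with probability at least $1/2$. Now swap each $X_j$ with $X'_j$ independently with probability $1/2$, which preserves the joint distribution. Given the $2m$ points, a fixed induced subset misses all the $X_j$ and contains at least $\mu/2$ of the $X'_j$ with probability at most $2^{-\mu/2}$. The probability of a violation is thus at most $2\Phi2^{-\mu/2}\le\delta'$.
\end{proof}

\begin{lemma}\label{lem:gen}
Condition on the history before a round that does not abort. Let $H$ be the set of truthful users who survive $\Merge$ in that round. With probability at least $1-\delta/(3R)$,
\begin{equation}\label{eq:gen}
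\sum_{i\in H}m_i\,\err_i(f_r)\le tD
\qquad\text{and}\qquad
m_i\,\err_i(f_r)\le2pLD\quad\text{for all }i\in H.
\end{equation}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:gen}]
Let $\delta'=\delta/(3R(n+1))$. In both modes, $\ln L=O(\lambda+\ell)$ and $\ln\bar m=O(\ell+\ln c)$. For large enough $c$, it follows that
\begin{equation}\label{eq:D}
D\ge8+2\log_2\left(2L(2\bar m+1)^d/\delta'\right).
\end{equation}
Regard each sample $x$ from a truthful user $i$ as the point $(i,x)$. There are at most $\bar m$ such points, and they are independent. For a group $\Gamma$ in the pool and $h\in\F$, let
\[
T_{\Gamma,h}=\{(i,x):i\in\Gamma,\ h(x)\ne f^*(x)\}.
\]
The set $T=\bigcup_{\Gamma\in\C}T_{\Gamma,h_\Gamma}$ contains no truthful sample, since $h_\Gamma$ fits all the data supplied by $\Gamma$. By the second part of Lemma~\ref{lem:merge}, $T$ contains every $(i,x)$ with $i\in H$ and $f_r(x)\ne f^*(x)$.

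By Sauer's lemma, unions of at most $u$ sets $T_{\Gamma,h}$ induce at most $(L(2\bar m+1)^d)^u$ subsets on $2\bar m$ points. For $u\ge1$, inequality~\eqref{eq:D} shows that Claim~\ref{claim:net} holds for this family with $\mu\le uD$. Applying it to all the truthful samples with $u=t$ gives the first inequality. Each user lies in at most $2pL$ groups, so applying it to the samples of a single truthful user with $u=\lfloor2pL\rfloor$ gives the second. A union bound over these at most $n+1$ applications completes the proof.
\end{proof}

\subsection{Correctness and Sample Complexity}
\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:main} has the following guarantees.
\begin{enumerate}
\item In the exact mode, it is an $(\eps,\delta,\eta,k)$-learner. It makes $O(k^2\ell^2)$ calls to $\O_\F$, and the number of samples is
\[
O\left(\frac{k^2d\,\ell^3+n\ell^2}{\eps}\right).
\]
\item In the tradeoff mode, it is an $(\eps,\delta,\eta,2k)$-learner. It makes $O(e^\lambda k^2\ell^2)$ calls to $\O_\F$, and the number of samples is
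\[
O\left(\frac{(k/\lambda)^2(d+\lambda)\,\ell^4+n\ell^2}{\eps}\right).
\]
\end{enumerate}
Apart from calling $\O_\F$ and evaluating its answers, the running time is polynomial in $n$, $L$ and the size of the data.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By the Chernoff bound, with probability at least $1-\delta/3$ every validation step of a truthful user is correct in the following sense: user $i$ rejects if $\err_i(f_r)>\eps/3$, and does not reject if $\err_i(f_r)\le\eps/6$. We assume this, together with the conclusions of Lemma~\ref{lem:pool} and of Lemma~\ref{lem:gen} in every round. All of these hold with probability at least $1-\delta$.

\emph{Weights.} Let $J_r$ be the set of truthful users who reject in round $r$. By~\eqref{eq:gen},
\begin{equation}\label{eq:reject}
\sum_{i\in J_r}m_i\le\frac{6tD}{\eps}=\frac M8.
\end{equation}
As $m_i\ge Mw_i/Z_r$, the users in $J_r$ have total weight at most $Z_r/8$. By induction, the total weight of the truthful users is at most $Z_r$ at the start of round $r$, and at most $n(9/8)^R$ after round $R$.

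\emph{Budget.} It follows that the values $m_i$ of the truthful users sum to at most $M+n$ in each round. The value $m_i$ of any user starts at $\lceil M/n\rceil$. It grows only when it is below $\Lambda$, and then at most doubles. The values of the adversaries thus sum to at most $k\lceil M/n\rceil+2k\Lambda\le M+n+2k\Lambda$. So the algorithm never aborts.

\emph{Accuracy.} Consider a truthful user $i$ who is never expelled. Each rejection doubled its weight, so it rejected at most $\log_2n+R\log_2(9/8)\le R/4$ times. Let $a\ge3R/4$ be the number of other rounds. In each of them $\err_i(f_r)\le\eps/3$. Wherever the majority vote is wrong, at least $a-R/2$ of these $a$ classifiers are wrong. By Markov's inequality, the final error on $\D_i$ is at most $\frac{a}{a-R/2}\cdot\frac\eps3\le\eps$.

\emph{Victims.} Only expelled users can therefore be victims. In the exact mode, $\Merge$ expels at most $k$ truthful users. The validation step expels none, since $m_i\ge\Lambda$ and~\eqref{eq:gen} give $\err_i(f_r)\le\eps/6$. In the tradeoff mode, $\Merge$ expels at most $3k/2$ truthful users. By~\eqref{eq:reject}, the validation steps expel at most $RM/(8\Lambda)=k/2$ more.

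\emph{Cost.} Every execution makes at most $RL$ oracle calls and draws $O(R(\bar m+n\ell/\eps))$ samples. In the exact mode, $M+k\Lambda=O(k^2d\ell^2/\eps)$. In the tradeoff mode, $M+k\Lambda=O(RM)$ and $M=O((k/\lambda)^2(d+\lambda)\ell^2/\eps)$. The bounds follow from $R=O(\ell)$.
\end{proof}

This gives the upper bounds in Theorem~\ref{thm:main}, where $\ell=O(\ln n)$ and $\lambda\le n=O(d)$. For the first part, use the exact mode. For the second, use the tradeoff mode with $\lambda=\min\{k,\frac14\ln Q\}$. It makes $O(Q^{1/4}n^2\ell^2)$ calls, which is at most $Q$ for large $n$.

\section{Overhead Lower Bounds}\label{sec:lower}
We now show that the quadratic dependence is necessary. The first bound is unconditional and places no limit on computation outside the oracle.

\begin{theorem}\label{thm:oracle}
There is an absolute constant $c_0$ such that the following holds. Let $1\le k\le K\le n/22$, $Q\ge2$, $\eps\le0.1$ and $d\ge c_0(K/k)^2\ln^2(nQ)$. Every black-box $(\eps,0.1,\eta,K)$-learner that makes at most $Q$ oracle calls has worst-case expected sample complexity
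\[
\Omega\left(\frac{k^2d}{\eps\ln^2Q}\right).
\]
\end{theorem}

For large enough $d$, the bound thus survives even if a constant fraction of all users may be victims. An overhead of $\Omega(1)$ is also necessary whenever $K<n$, since all users may be truthful and have the same distribution. Together these give the lower bounds in Theorem~\ref{thm:main}.

The second bound applies to learners that know the class. It uses the decisional LPN assumption with constant noise rate~\cite{BFKL}.

\begin{assumption}[LPN]\label{ass:lpn}
Fix any constant $\rho\in(0,1/2)$ and any polynomial $q$. Let $A\in\Ftwo^{q(\kappa)\times\kappa}$, $s\in\Ftwo^\kappa$ and $u\in\Ftwo^{q(\kappa)}$ be uniform, and let $e$ have i.i.d.\ $\mathrm{Bernoulli}(\rho)$ entries, all independently. Circuits of size $\poly(\kappa)$ distinguish $(A,As+e)$ from $(A,u)$ with only negligible advantage.
\end{assumption}

\begin{theorem}\label{thm:lpn}
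Suppose Assumption~\ref{ass:lpn} holds. Fix $\zeta\in(0,1)$, an integer $C\ge1$, and sequences $k=k(n)$ and $d=d(n)$ with $1\le k\le n/(22C)$ and $n\le d\le\poly(n)$. For all large $n$, there is a family of classes of VC-dimension at most $d$, each described by $\poly(n)$ bits, with the following properties.
\begin{enumerate}
\item One deterministic polynomial-time algorithm implements $\O_\F$ for every $\F$ in these families, given its description.
\item Consider any polynomial-time algorithm that receives the description of $\F$, outputs a circuit, and is a $(0.1,0.1,k/n,Ck)$-learner for these classes. For all large $n$, its worst-case expected sample complexity exceeds $k^2d/n^\zeta$.
\end{enumerate}
\end{theorem}

The two proofs use the same construction. The symbols $m$, $t$ and $b$ below are local to this section.

\subsection{A Table Shared by Rows and Columns}
Let $m=11K$, and let $t$ be a parameter with $d\ge8t^2$. Set
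\[
b=\left\lfloor\frac{d}{2t^2}\right\rfloor\ge4,\qquad N=m^2b\ge\frac{m^2d}{4t^2},\qquad\rho=\frac{k}{20m}.
\]
There are $2m\le n$ \emph{participants}: $m$ row users and $m$ column users. A \emph{cell} is a triple $(i,j,z)$, where $i$ is a row user, $j$ is a column user and $z\in[b]$. A \emph{table} $g$ assigns a bit to each of the $N$ cells. Cell $(i,j,z)$ is \emph{owned} by $i$ if its bit is $1$, and by $j$ if its bit is $0$. There is also a dummy point $\star$.

On each request, a participant makes a \emph{probe} with probability $10\eps$. That is, it picks one of the $mb$ cells that involve it, uniformly at random. If it owns that cell, it returns the cell labeled by its bit. In all other cases it returns $(\star,0)$. The other $n-2m$ users always return $(\star,0)$.

Row users thus hold only positive cells, and column users only negative ones. Each user is easy to serve alone, but a shared classifier has to learn who owns what.

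We call a run \emph{economical}, and denote this event by $\E$, if it halts after at most $N/10$ probes and its output differs from $g$ on fewer than $0.4N$ cells.

\begin{lemma}\label{lem:table}
The event $\E$ satisfies the following.
\begin{enumerate}
\item If $g$ is uniformly random and the learner accesses $g$ only through the users, then $\Pr[\E]\le0.1$.
\item Fix $g$, and suppose that all but at most $k$ users are truthful for some $f^*\in\F$. An $(\eps,0.1,\eta,K)$-learner that draws at most $N/(1000\eps)$ samples in expectation has $\Pr[\E]\ge0.8$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:table}]
For the first part, condition on the whole execution, including the probed cells and their bits. The other bits remain independent and uniform. If there were at most $N/10$ probes, the expected number of errors on these bits is at least $0.45N$. By Hoeffding's inequality, there are fewer than $0.4N$ errors with probability at most $e^{-N/200}$. This is at most $0.1$ because $N\ge484$.

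For the second part, each request is a probe with probability at most $10\eps$, given the past. The expected number of probes is therefore at most $N/100$, and it exceeds $N/10$ with probability at most $0.1$.

Call a participant \emph{harmed} if the output is wrong on more than $mb/10$ cells that it owns. Each owned cell has mass $10\eps/(mb)$, so a harmed truthful participant is a victim. If $h$ participants are harmed, the number of wrong cells is at most $hmb+2m\cdot mb/10=hmb+0.2N$. Having $0.4N$ wrong cells thus forces $h\ge m/5=2.2K$, and hence at least $2.2K-k>K$ victims. This has probability at most $0.1$.
\end{proof}

We next define functions that explain the answers of any chosen set of participants. Let $U$ and $V$ be disjoint finite sets of \emph{row names} and \emph{column names}, and let $\X=(U\times V\times[b])\cup\{\star\}$. Each participant will have its own name, and a cell is presented to the learner using the names of its two participants. For $W\subseteq U\cup V$ and $h:U\times V\times[b]\to\{0,1\}$, define $\phi_{W,h}(\star)=0$ and
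\[
\phi_{W,h}(u,v,z)=
\begin{cases}
0,&u\notin W,\\
1,&u\in W,\ v\notin W,\\
h(u,v,z),&u\in W,\ v\in W.
\end{cases}
\]
Let $\F_0$ be the class of \emph{local} functions, namely those $\phi_{W,h}$ with $|W|\le t$. Such a function depends on at most $t^2b$ values of $h$, so
\begin{equation}\label{eq:size}
\log_2|\F_0|\le t\log_2(|U|+|V|+1)+d/2.
\end{equation}

A dataset is \emph{contradictory} if it contains $(\star,1)$ or gives both labels to some point. No function $\phi_{W,h}$ fits such a dataset. For any other dataset $S$, its \emph{core} $W(S)$ consists of:
\begin{itemize}
\item the row names that occur in positive examples of $S$; and
\item the column names of those negative examples whose row name occurs in a positive example.
\end{itemize}
Let $h_S$ be the indicator of the positive points of $S$.

\begin{lemma}\label{lem:core}
Let $S$ be a dataset that is not contradictory.
\begin{enumerate}
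\item If $\phi_{W,h}$ fits $S$, then $W(S)\subseteq W$.
\item The function $\phi_{W(S),h_S}$ fits $S$. Hence some local function fits $S$ if and only if $|W(S)|\le t$.
\item If $h$ agrees with $g$ on all cells, then every participant whose name lies in $W$ is truthful for the target $\phi_{W,h}$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:core}]
A positive example $(u,v,z)$ forces $u\in W$. A negative example $(u,v,z)$ with $u\in W$ forces $v\in W$. This proves the first part.

A positive example of $S$ has $u\in W(S)$ and $h_S=1$, so it receives label $1$. A negative example either has $u\notin W(S)$, or has $u,v\in W(S)$ and $h_S=0$. Either way it receives label $0$. This proves the second part.

Finally, a cell owned by a row user named $u\in W$ has $h=1$, so its label is $1$ whether or not $v\in W$. A cell owned by a column user named $v\in W$ has $h=0$, so its label is $0$ whether or not $u\in W$.
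\end{proof}

The local functions let the oracle answer every query with a small core without revealing anything new. A query with a large core succeeds only if the core avoids all the adversaries.

\subsection{Black-Box Learners}
\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let the name of each participant be its index, and set $t=\lceil\ln(10Q)/\rho\rceil=O((K/k)\ln Q)$. For large enough $c_0$, we have $d\ge8t^2$, and~\eqref{eq:size} gives $\log_2(|\F_0|+1)\le d$.

Choose $g$ uniformly at random. Independently, put each participant into a set $B$ with probability $\rho$. Let
\[
f^*=\phi_{(U\cup V)\setminus B,\ g},\qquad\F=\F_0\cup\{f^*\}.
\]
This class has VC-dimension at most $d$. By Lemma~\ref{lem:core}, all users outside $B$ are truthful. Since $\mathbb E|B|=k/10$, we have $|B|\le k$ with probability at least $0.9$.

Define the \emph{ideal oracle} to return $\phi_{W(S),h_S}$ if $S$ is not contradictory and $|W(S)|\le t$, and $\bot$ otherwise. The \emph{real oracle} is the same, except that it returns $f^*$ in place of $\bot$ whenever $f^*$ fits $S$. By Lemma~\ref{lem:core}, the real oracle is a valid consistency oracle for $\F$.

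Suppose that the learner draws at most $N/(1000\eps)$ samples in expectation on every legal instance. We stop it if it ever attempts more than $Q$ calls. With the real oracle, Lemma~\ref{lem:table} gives $\Pr[\E]\ge0.9\cdot0.8=0.72$. The ideal oracle does not depend on $g$, so with it the same lemma gives $\Pr[\E]\le0.1$.

Run the two executions with the same randomness. They agree unless the ideal execution queries a set $S$ that $f^*$ fits and that has $|W(S)|>t$. By Lemma~\ref{lem:core}, this requires $W(S)\cap B=\emptyset$. The answers of the users depend on $g$ but not on $B$, so the entire ideal execution is independent of $B$. The executions thus differ with probability at most $Q(1-\rho)^t\le0.1$, a contradiction.

The sample complexity therefore exceeds
\[
\frac{N}{1000\eps}\ge\frac{m^2d}{4000\,\eps t^2}=\Omega\left(\frac{k^2d}{\eps\ln^2Q}\right).\qedhere
\]
\end{proof}

\subsection{Polynomial-Time Learners}
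When the class is public, the table must have a short description, so we make it pseudorandom. The name of each participant carries one linear equation about the seed, and the adversaries carry false equations. A large core of true equations nearly determines the seed, which makes the consistency problem easy. The list of all names is an LPN instance, which hides the seed.

\begin{proof}[Proof of Theorem~\ref{thm:lpn}]
Take $\eps=0.1$ and $K=Ck$, so that $\rho=1/(220C)$ is a constant. Let $\kappa=\lceil n^{\zeta/3}\rceil$ and $t=6\kappa$. For large $n$, we have $d\ge8t^2$ and
\begin{equation}\label{eq:budget}
\frac{k^2d}{n^\zeta}\le\frac{m^2d}{400t^2}\le\frac{N}{1000\eps}.
\end{equation}
Both $n$ and $N$ are at most polynomial in $\kappa$. Assumption~\ref{ass:lpn} implies that one-way functions exist. By~\cite{HILL}, there is then a polynomial-time generator of any prescribed polynomial output length whose output on a uniform seed is indistinguishable from uniform by polynomial-size circuits. Let $\PRG:\Ftwo^\kappa\to\{0,1\}^N$ be such a generator, truncated to $N$ bits.

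\emph{The classes.} Index the participants by $[2m]$. Call a matrix $A\in\Ftwo^{2m\times2\kappa}$, with rows $a_i$, \emph{good} if every $t$ of its rows have a common kernel of size at most $n^2$.

A uniform matrix is good with probability $1-o(1)$. Indeed, let $r=\lceil2\log_2n\rceil$. If $A$ is not good, then some $t$ rows are orthogonal to some subspace of dimension $r$. There are at most $2^{2\kappa r}$ such subspaces and at most $n^t\le2^{rt/2}$ sets of rows. The probability is thus at most $2^{2\kappa r}\cdot2^{rt/2}\cdot2^{-rt}=2^{-\kappa r}$.

The names are the pairs $(i,\sigma)\in[2m]\times\Ftwo$, divided into $U$ and $V$ according to the role of $i$. For $s=(s',s'')\in\Ftwo^\kappa\times\Ftwo^\kappa$, define
\[
W_s=\{(i,\langle a_i,s\rangle):i\in[2m]\},\qquad
h_s\big((i,\sigma),(j,\sigma'),z\big)=\PRG(s'')_{(i,j,z)}.
\]
Our family consists of the classes
\[
\F_A=\F_0\cup\{\phi_{W_s,h_s}:s\in\Ftwo^{2\kappa}\}
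\]
for good $A$. The description of $\F_A$ is $A$ together with the numerical parameters. By~\eqref{eq:size}, $\log_2|\F_A|\le1+2\kappa+t\log_2(4m+1)+d/2\le d$ for large $n$. This bounds the VC-dimension.

\emph{The consistency algorithm.} If $S$ is contradictory, return $\bot$. If $|W(S)|\le t$, return $\phi_{W(S),h_S}$. Otherwise, by Lemma~\ref{lem:core}, a function in $\F_A$ that fits $S$ must be some $\phi_{W_s,h_s}$ with
\[
\langle a_i,s\rangle=\sigma\qquad\text{for every }(i,\sigma)\in W(S).
\]
If both $(i,0)$ and $(i,1)$ occur for some $i$, this system has no solution. If not, it involves more than $t$ rows of $A$, and so has at most $n^2$ solutions. List them by Gaussian elimination and test each against $S$. Return one that fits, or $\bot$ if none does. This proves the first property.

\emph{Hardness.} Suppose that a polynomial-time learner meets the sample bound $k^2d/n^\zeta$ for infinitely many $n$. Given a matrix $A$, a vector $\sigma\in\Ftwo^{2m}$ and a table $g$, consider the following experiment. Name participant $i$ by $(i,\sigma_i)$, give $A$ to the learner, and simulate the users according to $g$. Stop the learner if it exceeds its time bound. Evaluate its output on the $N$ cells, and report whether $\E$ occurred. With $n,k,d$ hard-wired, the experiment is a randomized circuit of size $\poly(\kappa)$, up to negligible sampling error.

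We run it on three distributions. In each, $A$ and $s=(s',s'')$ are uniform.
\begin{enumerate}
\item[(I)] $\sigma=As+e$, where $e$ has i.i.d.\ $\mathrm{Bernoulli}(\rho)$ entries, and $g=\PRG(s'')$.
\item[(II)] $\sigma$ is uniform and independent of $(A,s)$, and $g=\PRG(s'')$.
\item[(III)] $A$, $\sigma$ and $g$ are independent and uniform.
\end{enumerate}

In (I), participant $i$ has its name in $W_s$ exactly when $e_i=0$. By Lemma~\ref{lem:core}, all such participants are truthful for $\phi_{W_s,h_s}\in\F_A$. With probability at least $0.9-o(1)$, the matrix is good and $e$ has weight at most $k$. Lemma~\ref{lem:table} and~\eqref{eq:budget} then give $\Pr[\E]\ge0.72-o(1)$.

Distributions (I) and (II) are indistinguishable by Assumption~\ref{ass:lpn}. To see this, take a challenge $(A',y)$ with $A'\in\Ftwo^{2m\times\kappa}$, and draw $A''$ and $s''$ uniformly. Set
\[
A=[A'\mid A''],\qquad\sigma=y+A''s'',\qquad g=\PRG(s'').
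\]
This produces (I) if $y=A's'+e$, and (II) if $y$ is uniform. Distributions (II) and (III) are indistinguishable by the security of $\PRG$, because $s''$ is independent of $(A,\sigma)$ in (II).

Hence $\Pr[\E]\ge0.72-o(1)$ in (III), along an infinite sequence of $n$. But Lemma~\ref{lem:table} gives $\Pr[\E]\le0.1$ in (III). This contradiction proves the second property.
\end{proof}

\section{Discussion: Can a Stronger Oracle Help?}\label{sec:discussion}
Our lower bounds exploit the fact that a consistency algorithm says nothing useful about data that is only mostly correct. Suppose instead that the learner has a \emph{weighted ERM oracle}, which returns a function in $\F$ of minimum weighted error on any weighted dataset. The quadratic term then disappears. The proof removes hard cores during boosting, as in Filmus, Mehalel and Moran~\cite{FMM}, but charges them to users.

\begin{proposition}\label{prop:erm}
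There is an $(\eps,\delta,\eta,2k)$-learner that makes $O(n+\ell^2)$ calls to a weighted ERM oracle and draws $O((d+n)\ell^4/\eps)$ samples.
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:erm}]
Run Algorithm~\ref{alg:main} without the pool, with $D=c(d+n)\ell$, $t=\lceil c\ell\rceil$ and $\Lambda=RM/(4k)$. Replace $\Merge$ by the following procedure. Give each example weight $1$, and repeatedly call the oracle on the examples of the surviving users.
\begin{itemize}
\item If its answer errs on at most $2/5$ of the weight, record the answer and multiply the weights of its mistakes by $3/2$.
\item Otherwise, raise the blame of each survivor at a rate equal to the total weight of its examples, until some blame reaches $1$. Expel the users with blame $1$.
\end{itemize}
Once $t$ answers are recorded, return their majority vote. If no user survives, return the zero function.

In the second case $f^*$ also errs on more than $2/5$ of the weight, so the adversaries own more than $2/5$ of it. As in Lemma~\ref{lem:merge}, at most $3k/2$ truthful users are expelled in this way.

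At the end, the surviving examples have total weight at most $\bar m(6/5)^t$. An example that the majority gets wrong has weight at least $(3/2)^{t/2}$, which is larger when $c$ is large. The majority therefore fits the data of all survivors.

Consider the sets $\{(i,x):i\in G',\ f(x)\ne f^*(x)\}$, where $G'\subseteq[n]$ and $f$ is a majority of $t$ functions in $\F$. They induce at most $2^n(2\bar m+1)^{dt}$ subsets on $2\bar m$ points. Claim~\ref{claim:net} thus gives the first inequality of~\eqref{eq:gen}, which is the only one that the tradeoff mode uses. The proof of Theorem~\ref{thm:upper} now applies, with $M=O((d+n)\ell^2/\eps)$. Each oracle call records an answer or expels a user, so there are at most $Rt+n$ calls.
\end{proof}

The efficient overhead thus ranges from polylogarithmic, for classes that admit efficient risk minimization, to quadratic, for some classes that admit only efficient consistency. Our hard classes were built for the purpose, and we do not know where halfspaces lie in this range. Two other questions remain open: the exact logarithmic factors, and the tradeoff for superpolynomial $Q$ when exactly $k$ victims are allowed.

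\end{document}
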